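# Robust Derivative Estimation across Unknown Interfaces: Minimax Rates on Lattices of Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Differences of independent, identically distributed errors are symmetric, so regression derivatives can be estimated without centering the errors or assuming any moment. We ask how far the assumption of identical distribution can be relaxed. The data are $n$ independent observations on a regular lattice of dimension $d\ge2$. The error distribution may change arbitrarily across $s$ unknown lattice edges, subject only to a known bound on a robust measure of scale. We propose an estimator that clips sums of differences on every dyadic cube, at a level proportional to the surface area of the cube. For $d\ge3$, a fixed and known Hölder class of smoothness $\beta$, and $s\le n^{1-1/(2d)}$, we prove that the pointwise minimax rate in probability for a derivative of order $1\le r<\beta$ is
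$$n^{-\frac{\beta-r}{2\beta+d}}+\Big(\frac sn\Big)^{\frac{\beta-r}{\beta+d}}+\Big(\frac{s^2}{n^{2-1/d}}\Big)^{\frac{\beta-r}{\beta+2d-1}},$$
and that it is attained without knowing $s$. For $d=2$ and a slightly smaller range of $s$, our upper and lower bounds differ by at most a factor $\sqrt{\log\log n}$. An iterated logarithm does occur in this dimension. Under a fixed bound on the total length of the interfaces, the minimax rate for the slope of a plane is $\sqrt{(\log\log n)/n}$, even for Gaussian errors of known variance.

**Keywords:** boxing inequality, differenced method, heavy-tailed error, iterated logarithm, minimax rate, robust derivative estimation

## 1. Introduction

Many images and spatial data sets consist of a smooth trend laid over a patchwork. In magnetic resonance imaging, a smooth bias field acts on tissues with different intensity distributions (Sled et al., 1998). In photographs, smooth illumination falls on surfaces of different reflectance (Land and McCann, 1971). The patches are unknown, and the measurements in a patch have no natural center. The level of the trend is then unidentifiable, and the estimable quantities are its derivatives.

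For independent and identically distributed (iid) errors, the optimal rates of derivative estimation go back to Stone (1980). Wang et al. (2019) observed that the difference of two iid errors is symmetric whatever their distribution. Their LowLAD and RLowLAD estimators apply least absolute deviation (LAD) regression to differences, and need neither moments nor a zero median. Identical distribution is the structural assumption that remains. They named heteroskedastic errors, change points and higher-order differences as directions for further work.

Three lines of research are related to this question.

- **Unknown error distributions.** Young et al. (2026) and Compton and Schramm (2026) adapt to unknown or heterogeneous errors in models that center the errors.
- **Contaminated observations.** Chen et al. (2018), Zhao and Wan (2024) and Kotekal and Gao (2024) measure contamination by the number of affected observations. In a patchwork, no distribution need be shared by more than a vanishing fraction of the sample.
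- **Piecewise constant components.** On the line, Blewitt et al. (2016) use medians of differences to estimate a trend without detecting jumps, and Pein (2021) fits a step function together with a smooth function. On lattices, Hütter and Rigollet (2016) bound the squared error of recovering a piecewise constant image.

To our knowledge, the optimal accuracy for the derivatives of the smooth component on a lattice has not been determined.

In this paper, we determine it for $d\ge3$, and up to an iterated logarithm for $d=2$. We assume independent errors with a known bound on their scale, and we measure the departure from identical distribution only by the number $s$ of lattice edges across which the distribution changes. The patches may have any number, size and shape, and the changes may be too small to detect. For $d\ge3$, consistent estimation over a fixed Hölder class is possible if and only if $s=o(n^{1-1/(2d)})$. A single flat interface through the domain has $n^{1-1/d}$ edges, so polynomially many such interfaces can be tolerated.

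Section 2 presents the estimator and the minimax rates. Section 3 compares them with difference criteria of fixed order and with least squares. Section 4 treats the critical dimension $d=2$, and Section 5 concludes. The proofs are in four appendices.

Throughout, $c$ and $C$ are positive constants that may change between occurrences, $\asymp$ denotes equality up to such constants, and TV is the total variation distance.

## 2. Derivative Estimation across Interfaces

### 2.1. Motivation

Let $d\ge2$ and $n=M^d$, and consider the model
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/M,\quad i\in\{1,\dots,M\}^d,\tag{1}$$
where the errors $\epsilon_i\sim P_i$ are independent. An *interface edge* is a pair of nearest neighbors $i,j$ with $P_i\ne P_j$.

Let $\mathcal E(s,\sigma)$ be the class of arrays $(P_i)$ with at most $s$ interface edges in which every $P_i$ satisfies
$$\Pr(|\epsilon-\epsilon'|\le\sigma)\ge1/2\quad\text{for independent }\epsilon,\epsilon'\sim P_i.\tag{2}$$
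Every distribution satisfies (2) for some $\sigma$. Point masses satisfy it for all $\sigma$, so an isolated outlier costs at most $2d$ edges. The distributions $N(J,\sigma^2)$ also satisfy it. We write $\mathcal G(s,\sigma)$ for the subclass in which $P_i=N(J_i,\sigma^2)$ for all $i$.

For $\beta>1$, put $p=\lceil\beta\rceil-1$. The Hölder class $\mathcal H(\beta,L)$ consists of the $p$ times continuously differentiable functions on $[0,1]^d$ with
$$|\partial^\nu m(x)-\partial^\nu m(y)|\le L\|x-y\|_\infty^{\beta-p}\quad\text{for all }|\nu|=p.$$

A difference of errors within one patch is symmetric, but a difference across an interface need not be. Clipping each difference controls scattered outliers, yet a large patch still causes a bias proportional to its volume. Taking a median over large blocks controls large patches, yet scattered outliers can reach every block.

We therefore clip at all scales. The sum over a cube of side $w$ is clipped at a multiple of $w^{d-1}$, which is the order of the number of edges needed to enclose the cube. The random fluctuation of this sum has order $w^{d/2}$. Since $w^{d/2}\le w^{d-1}$ when $d\ge2$, the clipping can leave most of the signal intact.

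### 2.2. Estimation Methodology

The side $w_Q$ of a lattice cube $Q$ is its number of sites in each direction. A cube whose side is a power of two splits into $2^d$ children, and repeated splitting gives its *dyadic subcubes*. Set
$$T=4\quad(d\ge3),\qquad T=\{8\log(8\log_2M)\}^{1/2}\quad(d=2).$$
For numbers $X_i\in[-1,1]$, define $F_{\{i\}}(X)=X_i$ and, recursively,
$$U_Q=\sum_{Q'\text{ child of }Q}F_{Q'}(X),\qquad F_Q(X)=\max\{-Tw_Q^{d-1},\min(U_Q,Tw_Q^{d-1})\}.\tag{3}$$
This is a signed version of the truncation used to prove Frostman's lemma (Mattila, 1995). Hierarchical robust aggregation also appears in the remedian of Rousseeuw and Bassett (1990).

The window $W$ is a lattice cube whose side $k$ is a power of two. If its sites are $\prod_l\{j_l+1,\dots,j_l+k\}$, we identify it with $\prod_l[j_l/M,(j_l+k)/M]$, a cube of side $h=k/M$. Given $s\ge0$ and a confidence parameter $z\ge1$, put
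$$u=s+zk^{d/2}/T.$$
Let $b$ be the largest power of two not exceeding $c_0\min(k,k^d/u)$, where $c_0=c_0(d,\beta)$ is specified in Appendix A. Define the working scale and the Huber (1964) score by
$$\bar\sigma=\max\Big\{\sigma,\frac{Lh^\beta bk^{d-1}}{Tu}\Big\},\qquad \psi(y)=\max\Big\{-1,\min\Big(1,\frac y{2\bar\sigma}\Big)\Big\}.$$

Let $q$ be the smallest power of two with $q\ge4dp^2$. Divide $W$ into $q^d$ congruent *blocks* $B$, and divide each block into *cells* $D$ of side $2b$. Let $Q_D$ be the child of $D$ with the smallest coordinates. For a polynomial $g$ and a coordinate vector $e_a$, define
$$X_i^a(g)=\psi\big(Y_{i+be_a}-Y_i-g(x_{i+be_a})+g(x_i)\big),\qquad S_{B,a}(g)=\sum_{D\subset B}F_{Q_D}\big(X^a(g)\big).$$

The *hierarchically clipped difference* (HCD) estimator $\hat g$ is a polynomial of degree at most $p$ that brings
$$\max_{B,a}|S_{B,a}(g)|\tag{4}$$
within 1 of its infimum. For definiteness, take the first such polynomial in an enumeration of those with rational coefficients. We estimate $\partial^\nu m$ by $\partial^\nu\hat g$. One evaluation of (4) takes $O(k^d)$ operations, and the interfaces are never estimated.

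**Theorem 1** *Assume that $m\in\mathcal H(\beta,L)$ with $L\ge0$, that (2) holds, and that $W$ contains at most $s$ interface edges. Suppose that $k\ge1/c_0$ and $Tu\le c_0k^d$. Then, with probability at least $1-Ce^{-z^2}$, for all $x\in W$ and $1\le|\nu|\le p$,*
$$|\partial^\nu\hat g(x)-\partial^\nu m(x)|\le\frac C{h^{|\nu|}}\Big\{Lh^\beta+\sigma\Big(\frac{z^2}{k^{d/2}}+\frac{Ts}{k^d}+\frac{Ts^2}{k^{2d-1}}\Big)\Big\},$$
*where $C$ depends only on $d$ and $\beta$.*

Only the interfaces inside the window matter. The bound holds on the whole window, so points at the boundary of the domain need no separate treatment.

### 2.3. Minimax Rates

Fix $\alpha\in(0,1/3]$ and a multi-index $\nu$ with $1\le r=|\nu|<\beta$, and let $x_0\in[0,1]^d$. For a function class $\mathcal M$ and an error class $\mathcal E$, the minimax radius $R(\mathcal M,\mathcal E)$ is the infimum of all $\rho$ for which some estimator $\hat\theta$ satisfies
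$$\Pr\{|\hat\theta-\partial^\nu m(x_0)|>\rho\}\le\alpha\quad\text{for all }m\in\mathcal M,\ (P_i)\in\mathcal E.$$
Let $t_n=1$ for $d\ge3$ and $t_n=\sqrt{\log\log n}$ for $d=2$, so that $T\asymp t_n$. Define
$$h_n(s,t)=\max\Big\{n^{-\frac1{2\beta+d}},\ \Big(\frac{ts}n\Big)^{\frac1{\beta+d}},\ \Big(\frac{ts^2}{n^{2-1/d}}\Big)^{\frac1{\beta+2d-1}}\Big\}.$$

**Theorem 2** *Fix $d\ge2$, $\beta>1$ and $L,\sigma>0$. For all large $n$, all $x_0$, and all $s\ge0$ with $t_ns^2\le n^{2-1/d}$,*
$$c\,h_n(s,1)^{\beta-r}\le R\big(\mathcal H(\beta,L),\mathcal E(s,\sigma)\big)\le C\,h_n(s,t_n)^{\beta-r}.$$
*The upper bound is attained by an estimator that does not depend on $s$. For Gaussian errors,*
$$R\big(\mathcal H(\beta,L),\mathcal G(s,\sigma)\big)\ge c\,h_n\big(s,(\log n)^{-1/2}\big)^{\beta-r}.$$
*The constants depend only on $d,\beta,L,\sigma,\alpha$.*

For $d\ge3$ the first two bounds match. Since $R$ increases with $s$, it tends to zero exactly when $s=o(n^{1-1/(2d)})$. The Gaussian bound shows that shifts of a known distribution already force the same powers of $n$ and $s$. Heavy tails and arbitrary changes of shape cost at most a logarithmic factor.

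The three terms are easiest to read for the class $\mathcal A$ of affine functions, with target $\partial m/\partial x_1$.

**Theorem 3** *For $d\ge2$, all large $n$, all $\sigma>0$ and $0\le s\le cn/t_n$,*
$$c\sigma\Big(\frac1{\sqrt n}+\frac sn+\frac{s^2}{n^{2-1/d}}\Big)\le R\big(\mathcal A,\mathcal E(s,\sigma)\big)\le C\sigma\Big(\frac1{\sqrt n}+\frac{t_ns}n+\frac{t_ns^2}{n^{2-1/d}}\Big),$$
*where the constants depend only on $d$ and $\alpha$.*

The first term is the sampling error. The second is the familiar cost of $s$ outliers (Chen et al., 2018), although here $s$ edges can enclose of order $s^{d/(d-1)}$ observations.

The third term comes from two scales acting together. Put $\lambda=s/n$. Half of the edges build a staircase with steps about $1/\lambda$ sites wide, which imitates a plane of slope $\theta$ up to a residual of size $\theta/(M\lambda)$. The other half pay for isolated outliers, which hide a residual of size $\sigma\lambda$. A slope of order $\sigma M\lambda^2$ is therefore invisible. The upper bound shows that, for $d\ge3$, no arrangement of patches does more harm in order of magnitude.

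## 3. Comparison with Existing Estimators

In this section we consider the slope of a plane, with $1/M\le\lambda=s/n\le c/t_n$. The third term of Theorem 3 then dominates.

### 3.1. Difference Criteria of Fixed Order

The LowLAD and RLowLAD criteria are sums of terms involving two observations each. The third-order differences proposed by Wang et al. (2019) involve four. The next result limits what any fixed order can identify.

**Proposition 4** *Let $\ell\ge1$, $s>0$ and $\theta=c\sigma M\lambda/\ell$, where $c$ is a small absolute constant. There are a density satisfying (2) and two priors on arrays of its translates, each with at most $s/10$ interface edges in expectation, with the following property. Any $\ell$ observations have the same joint distribution under $m=0$ with the first prior as under $m(x)=\theta x_1$ with the second.*

Thus a criterion that adds integrable terms of order $\ell$ has the same expectation under two slopes that differ by $\theta$, whatever loss and weights it uses. This is a statement about expected criteria, and it does not restrict nonlinear combinations of many terms. The HCD estimator is such a combination: each $F_{Q_D}$ depends on $2b^d$ observations.

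### 3.2. Least Squares Estimators

One could also fit a plane and a piecewise constant image jointly. For piecewise constant images with light-tailed errors, Hütter and Rigollet (2016) give bounds of order $\sigma^2s$, up to logarithms, on the total squared error.

A staircase with of order $s$ interface edges approximates a plane of slope $\theta$ with total squared error of order $n\theta^2/(M\lambda)^2$. A squared-error bound of order $\sigma^2s$ therefore cannot, by itself, exclude a slope error of order $\sigma M\lambda^{3/2}$. Table 1 collects these comparisons.

| | Order of slope error | Tends to zero when |
|---|---|---|
| Invisible to expected criteria of fixed order | $\sigma M\lambda$ | $s=o(n^{1-1/d})$ |
| Compatible with squared error $\sigma^2s$ | $\sigma M\lambda^{3/2}$ | $s=o(n^{1-2/(3d)})$ |
| Minimax, attained by HCD | $\sigma M\lambda^2$ | $s=o(n^{1-1/(2d)})$ |

Table 1: Slope estimation for $d\ge3$ and fixed $\sigma$. For $d=2$, the HCD bound has the additional factor $t_n$.

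## 4. The Critical Dimension

When $d=2$, the perimeter of a square and the standard deviation of the sum over it have the same order. All scales are then equally effective at disguising a trend. We now show that their combined effect exceeds that of any one scale. Interfaces of total length at most $a_0$ in the unit square correspond to $s=a_0\sqrt n$.

**Theorem 5** *Let $d=2$ and $s=a_0\sqrt n$, where $a_0>0$ is fixed. For all large $n$,*
$$R\big(\mathcal A,\mathcal G(s,\sigma)\big)\asymp R\big(\mathcal A,\mathcal E(s,\sigma)\big)\asymp\sigma\sqrt{\frac{\log\log n}n},$$
*with constants depending only on $a_0$ and $\alpha$.*

The parametric rate is therefore unattainable for any fixed $a_0>0$, and the factor $t_n$ cannot be deleted from Theorem 3.

The lower bound divides the edges among $\Lambda\asymp\log n$ scales. At each scale it raises a few random squares, each by $\tau$ standard deviations of the average over the square. After centering, one scale contributes about $e^{\tau^2}/\Lambda^2$ to the chi-squared divergence, and different scales are nearly orthogonal. This permits $\tau^2=\log\Lambda$.

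## 5. Conclusion and Extensions

We have studied derivative estimation on lattices with independent, uncentered errors of bounded scale, whose distribution changes across unknown interfaces. The main findings are as follows.

(1) Clipping differences in proportion to surface area attains the minimax rate for $d\ge3$, without moment conditions. The threshold for consistency is $s=n^{1-1/(2d)}$.

(2) For the slope of a plane in the range of Section 3, the optimal error is quadratic in the density of interface edges, up to the factor $t_n$. Expected difference criteria of fixed order leave an ambiguity that is linear in this density.

(3) In dimension two, interfaces of bounded length increase the minimax error for that slope by a factor of exact order $\sqrt{\log\log n}$.

Two gaps remain. For $d=2$, we have not determined whether the factor $t_n$ is needed in Theorem 2, or in Theorem 3 when $s$ is much larger than $\sqrt n$. For the Gaussian subclass, the exact logarithmic factors in the interface terms are open outside Theorem 5.

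Our estimator uses $\beta$, $L$ and $\sigma$, and its constants have not been tuned for practice. The analysis relies on $w^{d/2}\le w^{d-1}$ and does not cover $d=1$. Dependent errors and irregular designs are natural next steps.

## Appendix A. Proof of Theorem 1

We use the inequality of McDiarmid (1989) in the following form. If changing one of $V$ independent arguments changes a function by at most 2, then the function deviates from its mean by $y$ or more with probability at most $2e^{-y^2/(2V)}$.

The first lemma is a discrete, many-color form of the boxing inequality of Gustin (1960).

**Lemma 6** *Color the sites of a cube $D$ whose side is a power of two, and suppose that $s_D$ edges inside $D$ join different colors. There are disjoint dyadic subcubes $Q_j$ with $\sum_jw_{Q_j}^{d-1}\le2^ds_D$ such that all sites outside them have the same color.*

**Proof** Let $s_Q$ count the edges inside $Q$ that join different colors. Call a dyadic subcube *rough* if $s_Q\ge2^{-d}w_Q^{d-1}$. The maximal rough cubes are disjoint and satisfy the stated bound.

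Let $Q$ be a dyadic subcube of side $w$ that is not rough. Draw two independent uniform sites of $Q$, and join them by the path that changes their coordinates in order. An edge between positions $l$ and $l+1$ in some direction lies on this path with probability
$$w^{1-d}\cdot2l(w-l)/w^2\le w^{1-d}/2.$$
The two sites therefore have different colors with probability less than $2^{-d-1}$. If $\pi_c$ are the color frequencies, this probability is $1-\sum_c\pi_c^2\ge1-\max_c\pi_c$. Hence a *dominant* color occupies a fraction greater than $1-2^{-d-1}$ of $Q$.

This color occupies more than half of each child of $Q$, so it is also the dominant color of every child that is not rough. A site outside the maximal rough cubes has no rough ancestor. Its color is therefore the dominant color of $D$. ∎

**Lemma 7** *The function $F_Q$ is odd, nondecreasing in each coordinate, and 1-Lipschitz for the $\ell_1$ norm. If $X$ and $X'$ agree outside dyadic subcubes $Q_j$ of $Q$, then*
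$$|F_Q(X)-F_Q(X')|\le2T\sum_jw_{Q_j}^{d-1}.$$

**Proof** The first three properties are preserved by summation and clipping. For the last, use induction on the side of $Q$. If $Q$ is one of the $Q_j$, use $|F_Q|\le Tw_Q^{d-1}$. If $Q$ is a single site and is not one of them, the difference is zero. Otherwise each $Q_j$ lies in one child of $Q$. Apply the induction hypothesis to the children and use that clipping is 1-Lipschitz. ∎

**Lemma 8** *Let $Q$ have side $b\le M$. Let $\eta_i$, $i\in Q$, be independent and symmetric with $\Pr(|\eta_i|\le\bar\sigma)\ge1/2$. For $0\le\delta\le\bar\sigma\min(1,T/b)$,*
$$\mathrm E\,F_Q\big((\psi(\eta_i+\delta))_i\big)\ge\frac{b^d\delta}{8\bar\sigma}.$$

**Proof** Take $X_i=\psi(\eta_i+y)$ with $0\le y<\delta$. Let $Q'$ be a dyadic subcube of side $w\ge2$. At $y=0$, oddness and symmetry give $\mathrm EU_{Q'}=0$. The Lipschitz property then gives
$$|\mathrm EU_{Q'}|\le w^dy/(2\bar\sigma)\le Tw^{d-1}/2.$$
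By McDiarmid's inequality,
$$\Pr(|U_{Q'}|\ge Tw^{d-1})\le2\exp(-T^2w^{d-2}/8).$$
The sum of these bounds over $w=2,4,\dots,b$ is at most $1/4$. Indeed, for $d\ge3$ it is at most $2\sum_{j\ge1}\exp(-2^{j+1})$, and for $d=2$ it is at most $2\log_2b/(8\log_2M)$.

Call a site $i$ *active* if $|\eta_i|\le\bar\sigma$ and $|U_{Q'}|<Tw_{Q'}^{d-1}$ for all its ancestors $Q'$ of side at least 2. Each site is active with probability at least $1/4$.

For fixed $\eta$, every function in (3) is continuous, piecewise linear and nondecreasing in $y$. By the chain rule, the right derivative of $F_Q$ is at least the number of active sites divided by $2\bar\sigma$. Its expectation is at least $b^d/(8\bar\sigma)$. Integrating over $y$, with $\mathrm EF_Q=0$ at $y=0$, proves the lemma. ∎

**Proof of Theorem 1**

*Step 1: constants.* Let $g_*$ be the Taylor polynomial of $m$ of degree $p$ at the center of $W$. For some $C_1=C_1(d,\beta)$,
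$$\sup_W|\partial^\nu(m-g_*)|\le C_1Lh^{\beta-|\nu|},\qquad|\nu|\le p.\tag{5}$$
An increment of $m-g_*$ over $b$ sites is thus at most $C_1Lh^\beta b/k$ in absolute value. By the definition of $\bar\sigma$, this is at most
$$\delta_0=C_1\bar\sigma Tu/k^d.$$
Each $S_{B,a}$ uses $V=(k/(2q))^d$ disjoint pairs of observations. Set
$$C_2=2+C_1+2^{d+1},\qquad c_0=\frac1{32C_2(2q)^d},\qquad\Theta=C_2Tu,\qquad\delta_1=\frac{32\bar\sigma\Theta}V=\frac{\bar\sigma Tu}{c_0k^d}.$$
The assumptions give $1\le b\le k/(2q)$, so the cells are well defined. From $Tu\le c_0k^d$ and $b\le c_0k^d/u$ we get $\delta_1\le\bar\sigma\min(1,T/b)$. Also $\Theta\ge1$, and
$$z\sqrt{2V}+\frac{V\delta_0}{2\bar\sigma}+2^{d+1}Ts\le\Theta.\tag{6}$$

*Step 2: removing the interfaces.* Apply Lemma 6 in each cell $D$, with the distributions $P_i$ as colors. Let $P_D$ be the common distribution outside the cubes $Q_j$. If these cover $D$, let $P_D$ be any distribution occurring in $D$. Replace the errors inside the $Q_j$ by fresh independent draws from $P_D$. The resulting errors $\tilde\epsilon_i$ are independent, and identically distributed within each cell. Write $\tilde S_{B,a}$ for the statistic computed from them.

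The variable $X_i^a(g)$ changes only if $i$ or $i+be_a$ lies in some $Q_j$. Translation by $-be_a$ maps the dyadic subcubes of $Q_D+be_a$ onto those of $Q_D$. The changed coordinates are therefore covered by dyadic subcubes of $Q_D$ with $\sum w^{d-1}\le2^ds_D$. If the only $Q_j$ is $D$ itself, we use the cover $\{Q_D\}$. Lemma 7 gives
$$|S_{B,a}(g)-\tilde S_{B,a}(g)|\le2^{d+1}Ts\quad\text{for all }g,B,a.\tag{7}$$

*Step 3: concentration.* Let $\tilde S_{B,a}[\delta]$ be the same statistic with inputs $\psi(\tilde\epsilon_{i+be_a}-\tilde\epsilon_i+\delta)$. For fixed $a$, these error differences are independent and symmetric. Hence $\mathrm E\tilde S_{B,a}[0]=0$, and (2) and Lemma 8 give
$$\mathrm E\tilde S_{B,a}[\delta_1]=-\mathrm E\tilde S_{B,a}[-\delta_1]\ge V\delta_1/(8\bar\sigma)=4\Theta.$$
With probability at least $1-6dq^de^{-z^2}$, all the variables $\tilde S_{B,a}[\delta]$ with $\delta\in\{0,\pm\delta_1\}$ lie within $z\sqrt{2V}$ of their means. We work on this event.

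*Step 4: localization.* The Lipschitz property, (6) and (7) give $|S_{B,a}(g_*)|\le\Theta$ for all $B$ and $a$. The criterion (4) at $\hat g$ is therefore at most $2\Theta$.

Put $\Delta=\max_a\sup_W|\partial_a(g_*-\hat g)|$, and suppose that $\Delta>2(M/b)(\delta_0+\delta_1)$. Markov's polynomial inequality states that $\sup_W|\partial_l\pi|\le(2p^2/h)\sup_W|\pi|$ for every polynomial $\pi$ of degree at most $p$. Since $q\ge4dp^2$, there are a direction $a$ and a block $B$ on which $\partial_a(g_*-\hat g)$ has constant sign and absolute value at least $\Delta/2$.

Suppose that the sign is positive; the other case is symmetric. Every increment of $m-\hat g$ entering $S_{B,a}$ is at least $b\Delta/(2M)-\delta_0\ge\delta_1$. By monotonicity, (7) and (6),
$$S_{B,a}(\hat g)\ge\tilde S_{B,a}[\delta_1]-2^{d+1}Ts\ge3\Theta,$$
a contradiction. Therefore
$$\Delta\le\frac{C\bar\sigma Tu}{h\,b\,k^{d-1}}\le\frac Ch\Big\{Lh^\beta+\sigma T\Big(\frac u{k^d}+\frac{u^2}{k^{2d-1}}\Big)\Big\},$$
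where we used $1/b\le(2/c_0)(1/k+u/k^d)$.

Substitute the value of $u$, and use $k^{1-d}\le k^{-d/2}$. Markov's polynomial inequality bounds $|\partial^\nu(g_*-\hat g)|$ on $W$ by $Ch^{1-|\nu|}\Delta$. Together with (5), this proves the theorem. ∎

## Appendix B. Proofs of Theorems 2 and 3

Call a function $f$ *confusable with zero* in an error class if there are two priors on arrays $(P_i)$ with the following properties. Each gives the class probability at least $0.9$. The marginal law of the data under $m=0$ with the first prior is within TV distance $0.1$ of that under $m=f$ with the second.

In that case, every estimator has error at least $|\partial^\nu f(x_0)|/2$ with probability at least $0.45$ under one of the two marginal laws. It then does so with probability at least $0.35>\alpha$ at some array in the class. If $0,f\in\mathcal M$, we obtain
$$R\ge|\partial^\nu f(x_0)|/2.\tag{8}$$

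The next lemma uses the idea of matching characteristic functions on an interval, as in Cai and Jin (2010) and Kotekal and Gao (2024).

**Lemma 9** *For $v\in\mathbb R$ and $\Gamma\ge1$, there are probability measures $\mu_0,\mu_1$ whose characteristic functions agree on $[-\Gamma/\sigma,\Gamma/\sigma]$ and which satisfy*
$$\min\big(\mu_0\{0\},\mu_1\{v\}\big)\ge1-\frac{C\Gamma|v|}\sigma,\qquad\mathrm{TV}\big(\mu_0*N(0,\sigma^2),\mu_1*N(0,\sigma^2)\big)\le\frac{C|v|}\sigma e^{-\Gamma^2/4}.$$

**Proof** By scaling, take $\sigma=1$. Fix a smooth, even, compactly supported function $\chi$ equal to 1 on $[-1,1]$. Let $K$ have Fourier transform $\chi(\xi/\Gamma)$, so that $\|K'\|_1\le C\Gamma$.

The function $\zeta=K(\cdot-v)-K$ has integral zero. Its positive and negative parts have a common mass $\omega\le C\Gamma|v|$. With $\boldsymbol\delta_y$ the point mass at $y$, put
$$\mu_0=\frac{\boldsymbol\delta_0+\zeta_+}{1+\omega},\qquad\mu_1=\frac{\boldsymbol\delta_v+\zeta_-}{1+\omega}.$$
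Then $(1+\omega)(\mu_1-\mu_0)=(\boldsymbol\delta_v-\boldsymbol\delta_0)*(\boldsymbol\delta_0-K)$, whose Fourier transform vanishes on $[-\Gamma,\Gamma]$.

After convolution with the standard normal density $\phi$, this signed measure has norm at most $|v|\,\|G\|_1$, where $G=\phi'-K*\phi'$. Up to a factor of modulus one, $\hat G(\xi)=\xi e^{-\xi^2/2}\{1-\chi(\xi/\Gamma)\}$. The Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity give
$$\|G\|_1\le C(\|\hat G\|_2+\|\hat G'\|_2)\le Ce^{-\Gamma^2/4}.\qquad∎$$

**Lemma 10** *Let $f$ vanish at the design points outside a lattice cube $W$ of any side $k$. Suppose that $|f(x_i)|\le A$ on $W$, and that $|f(x_i)-f(x_j)|\le A/k$ for neighbors in $W$. Suppose also that $s\le k^d$ and*
$$A\le c_1\sigma\max\{k^{-d/2},\ ts/k^d,\ ts^2/k^{2d-1}\},$$
*where $c_1=c_1(d)$ is small enough. Then $f$ is confusable with zero in $\mathcal E(s,\sigma)$ if $t=1$, and in $\mathcal G(s,\sigma)$ if $t=(\log n)^{-1/2}$.*

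**Proof** If the first term is the maximum, use iid $N(0,\sigma^2)$ errors under both hypotheses. The TV distance is at most $Ak^{d/2}/\sigma\le c_1$.

Otherwise, we first construct an array $J$ with at most $s/2$ interface edges such that $v_i=f(x_i)+J_i$ satisfies
$$\sum_i|v_i|\le9d^2c_1\sigma ts.\tag{9}$$
If $s<8dk^{d-1}$, take $J=0$. Then $\sum|v_i|\le Ak^d\le8dc_1\sigma ts$.

If $s\ge8dk^{d-1}$, cut $W$ in each direction at spacing $w=\lceil8dk^d/s\rceil\le9dk^d/s$. On each resulting box, let $-J$ equal the value of $f$ at one site of the box. Put $J=0$ outside $W$. The number of interface edges is at most $dk^{d-1}(k/w+2)\le s/2$. Moreover $|v_i|\le dwA/k$ on $W$, which gives (9).

Take the default error distribution at site $i$ to be $N(0,\sigma^2)$ under $m=0$, and $N(J_i,\sigma^2)$ under $m=f$. The default densities $\phi_0,\phi_1$ of $Y_i$ are then normal with means $0$ and $v_i$. We modify the sites independently.

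For $t=1$, we use the standard contamination construction (Chen et al., 2018). Put $\omega_i=\mathrm{TV}(\phi_0,\phi_1)\le|v_i|/\sigma$. With probability $\omega_i/(1+\omega_i)$, make the law of $Y_i$ a point mass. Its position is drawn from $(\phi_1-\phi_0)_+/\omega_i$ under $m=0$, and from $(\phi_0-\phi_1)_+/\omega_i$ under $m=f$. Under both hypotheses, $Y_i$ then has marginal density $\max(\phi_0,\phi_1)/(1+\omega_i)$.

For $t=(\log n)^{-1/2}$, draw the mean of $Y_i$ from $\mu_0$ or $\mu_1$ of Lemma 9, with $v=v_i$ and $\Gamma=2\sqrt{\log n}$. By (9), the laws of the data are within TV distance $Cc_1s/n\le Cc_1$.

In both constructions, (9) bounds the expected number of modified sites by $Cc_1s$. Each modified site adds at most $2d$ interface edges. For small $c_1$, the probability of adding more than $s/2$ edges is at most $0.1$. ∎

**Proof of Theorem 2**

*Lower bounds.* Let $t$ be $1$ or $(\log n)^{-1/2}$. Put $h=h_n(s,t)\le1$ and $k=\lceil Mh\rceil\asymp Mh$. The definition of $h$ gives
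$$h^\beta=\max\{(Mh)^{-d/2},\ ts/(Mh)^d,\ ts^2/(Mh)^{2d-1}\}.$$
Since $s/n\le n^{-1/(2d)}$, we have $t\ge(s/n)^{\beta/d}$ for large $n$. Hence $h\ge(s/n)^{1/d}$, and so $s\le k^d$.

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)^d$ with $\partial^\nu\varphi(0)\ne0$. For small $c$, the function $f(x)=ch^\beta\varphi((x-x_0)/h)$ belongs to $\mathcal H(\beta,L)$ and satisfies the conditions of Lemma 10. Both lower bounds follow from (8).

*Upper bound.* We use the selection method of Lepskii (1991). Put $h_0=n^{-1/(2\beta+d)}$ and $h_j=\min(1,2^jh_0)$, stopping at the first index with $h_j=1$. Let $s_j$ be the largest real number with $h_n(s_j,t_n)\le h_j$. Let $k_j$ be the largest power of two not exceeding $Mh_j$, and put $z_j^2=z_0^2+j$ for a constant $z_0\ge1$ chosen below. Uniformly in $j$,
$$z_j^2k_j^{-d/2}\le Ch_0^\beta,\qquad Ts_j/k_j^d\le Ch_j^\beta,\qquad Ts_j^2/k_j^{2d-1}\le Ch_j^\beta.$$
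The last inequality implies $Ts_j/k_j^d\le C(T/k_j)^{1/2}$. Since $k_0$ grows as a power of $n$, the conditions of Theorem 1 on $k$ and $u$ hold for all $j$ when $n$ is large.

Compute $\hat g_j$ with parameters $(k_j,s_j,z_j)$ on a window containing $x_0$. Let $I_j$ be the closed interval with center $\partial^\nu\hat g_j(x_0)$ and radius $C'h_j^{\beta-r}$. Choose $z_0$ so that the failure probabilities in Theorem 1 sum to at most $\alpha$, and then choose $C'$ large. With probability at least $1-\alpha$, every $I_j$ with $s_j\ge s$ contains $\partial^\nu m(x_0)$.

Let $\hat\jmath$ be the smallest index for which $\bigcap_{j\ge\hat\jmath}I_j$ is nonempty, and report the midpoint of this intersection. This rule does not use $s$.

The assumption on $s$ gives $h_n(s,t_n)\le1$ for large $n$. Hence there is a smallest $j_*$ with $s_{j_*}\ge s$, and $h_{j_*}\le2h_n(s,t_n)$. On the event above, $\hat\jmath\le j_*$, so the estimate and the target both lie in $I_{j_*}$. The error is at most $2C'h_{j_*}^{\beta-r}$. ∎

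**Proof of Theorem 3** For the upper bound, apply Theorem 1 with $\beta=2$, $L=0$, a large constant $z$, and the largest power of two $k\le M$. For the lower bound, apply Lemma 10 and (8) with $t=1$, $k=M$ and $f(x)=Ax_1$, where $A$ is the largest value that the lemma allows. ∎

## Appendix C. Proof of Proposition 4

Let $Z_i$ be iid with the Fejér density whose characteristic function is $(1-\sigma|\xi|/C_3)_+$. For a large absolute constant $C_3\ge1$, this density satisfies (2). Take $\mu_0,\mu_1$ from Lemma 9 with $v=\theta/M$ and $\Gamma=C_3\ell$. Under hypothesis $j\in\{0,1\}$, draw $\gamma_1,\dots,\gamma_M$ independently from $\mu_j$, and set
$$Y_i=\gamma_1+\dots+\gamma_{i_1}+Z_i.$$

For $j=0$, this is model (1) with $m=0$, and an interface separates layers $l-1$ and $l$ only if $\gamma_l\ne0$. For $j=1$, it is model (1) with $m(x)=\theta x_1$, and an interface occurs only if $\gamma_l\ne v$. Each interface has $M^{d-1}$ edges. The expected number of interface edges is therefore at most $Cn\ell\theta/(\sigma M)$, which is at most $s/10$ for small $c$.

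The joint characteristic function of $\ell$ distinct observations vanishes unless every argument is at most $C_3/\sigma$ in absolute value. On that set, it depends on $\mu_j$ only through its characteristic function at partial sums of the arguments. These sums lie in $[-\Gamma/\sigma,\Gamma/\sigma]$, where the characteristic functions of $\mu_0$ and $\mu_1$ agree. ∎

## Appendix D. Proof of Theorem 5

The upper bound follows from Theorem 3. Since $\mathcal G\subset\mathcal E$, it remains to prove the lower bound for $\mathcal G$. We use a truncated second moment argument (Ingster and Suslina, 2003).

By scaling, take $\sigma=1$. Let $k=2^\Lambda$ satisfy $M\le k<2M$. We construct the two hypotheses on $\{1,\dots,k\}^2$. Restriction to the observed lattice increases neither the TV distance nor the number of interface edges.

*Step 1: the prior.* Let $Q$ range over the dyadic squares of sides $1,2,\dots,k/2$. Put $\mathbf e_Q=\mathbf 1_Q/w_Q$, which is a unit vector. Let $\bar x_Q\in(0,1]$ be the average of $i_1/k$ over $Q$. For a small $\kappa\in(0,1/3]$, define
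$$\tau=\sqrt{\log\Lambda},\qquad\pi_Q=\frac{\kappa\bar x_Qw_Q}{\Lambda k},\qquad J=\tau\sum_QN_Q\mathbf e_Q,$$
where the $N_Q$ are independent Poisson variables with means $\pi_Q$. There are $(k/w)^2$ squares of side $w$. The expected number of interface edges of $J$ is therefore at most
$$\sum_Q4w_Q\pi_Q\le4\kappa k\le8\kappa M.\tag{10}$$

Put $f_i=\kappa\tau i_1/k^2$. The vector $\mathrm EJ$ is the average of the $\Lambda$ vectors obtained by replacing $f$ by its means over the squares of one side $w$. Each of these is within Euclidean distance $\kappa\tau w/k$ of $f$. Hence
$$\|\mathrm EJ-f\|_2\le\kappa\tau/\Lambda\le\kappa.\tag{11}$$

*Step 2: interaction between scales.* Let $\rho_{QQ'}=\langle\mathbf e_Q,\mathbf e_{Q'}\rangle$. It is zero for disjoint squares, and it is the ratio of the smaller side to the larger for nested squares. For $Q'$ of side $w'$, summing over dyadic $w$ gives
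$$\sum_Q\pi_Q\rho_{QQ'}^2\le\frac\kappa{\Lambda k}\Big(\sum_{w\le w'}w+\sum_{w>w'}\frac{w'^2}w\Big)\le\frac{3\kappa w'}{\Lambda k}.\tag{12}$$
Define $\Phi(y)=e^y-1-y\ge0$, and put
$$y_{Q'}=\tau\langle J-\mathrm EJ,\mathbf e_{Q'}\rangle,\qquad\Psi(J)=\sum_{Q'}\pi_{Q'}\Phi(y_{Q'}).$$
For $0\le\rho\le1$, the power series gives $\Phi(\tau^2\rho)\le\rho^2e^{\tau^2}=\rho^2\Lambda$. Since $\mathrm Ey_{Q'}=0$, the Poisson moment generating function and (12) yield
$$\mathrm E\Phi(y_{Q'})=\exp\Big\{\sum_Q\pi_Q\Phi(\tau^2\rho_{QQ'})\Big\}-1\le e^{3\kappa w'/k}-1\le\frac{6\kappa w'}k.$$
Summing over the squares at all $\Lambda$ scales,
$$\mathrm E\Psi(J)\le\sum_{w'}\Big(\frac k{w'}\Big)^2\frac{\kappa w'}{\Lambda k}\cdot\frac{6\kappa w'}k=6\kappa^2.\tag{13}$$

*Step 3: the divergence.* Let $\Omega$ be the set of arrays $J$ that have at most $s=a_0M$ interface edges and satisfy $\Psi(J)\le\kappa$. By (10) and (13),
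$$\Pr(\Omega)\ge1-6\kappa-8\kappa/a_0.$$
Let $\mathbb P$ be the mixture of the laws $N(J,I)$, with $J$ conditioned on $\Omega$. Let $J'$ be an independent copy of the unconditioned $J$. Gaussian integration gives
$$1+\chi^2\big(\mathbb P,N(\mathrm EJ,I)\big)=\frac{\mathrm E\big[\mathbf 1_\Omega(J)\mathbf 1_\Omega(J')\exp\langle J-\mathrm EJ,J'-\mathrm EJ\rangle\big]}{\Pr(\Omega)^2}.$$
Drop the second indicator. The inner product equals $\sum_{Q'}(N'_{Q'}-\pi_{Q'})y_{Q'}$, so its exponential has conditional mean $e^{\Psi(J)}$ given $J$. Consequently
$$1+\chi^2\big(\mathbb P,N(\mathrm EJ,I)\big)\le e^\kappa/\Pr(\Omega).$$
Together with (11), this gives $\mathrm{TV}(\mathbb P,N(f,I))\le0.1$ once $\kappa=\kappa(a_0)$ is small enough.

On the observed lattice, $\mathbb P$ is a mixture of models with $m=0$ and errors in $\mathcal G(s,1)$. The law $N(f,I)$ is the model with iid standard normal errors and a plane of slope $\kappa\tau M/k^2\ge\kappa\tau/(4M)$. This plane is confusable with zero. Since $M=\sqrt n$ and $\tau^2\asymp\log\log n$, inequality (8) completes the proof. ∎
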